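\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Moment Identifiability and H\"older Sinkhorn\\
Certificates for Neural Generators}}
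\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generative distributionally robust optimization, an adversary picks a
generator whose output law is within Sinkhorn divergence $\rho$ of a nominal
law. At fixed regularization, the resulting change in a Lipschitz loss is known
to vanish with $\rho$, by an argument that gives no rate and ignores the
generator. We show that the generator is what makes a power rate possible. For
ReLU generators with $n$ neurons and Gaussian noise, of any depth and in any
dimension, the Wasserstein distance is $O(\rho^\alpha)$, and the best exponent
is $\alpha=2^{-\Theta(n)}$. Moments up to degree $2^{\Theta(n)}$ are necessary
and sufficient to identify the output law. For width $q$, depth $D$ and fixed
latent dimension at least two, this degree and $1/\alpha$ are both
$q^{\Theta(D)}$. Without the generator restriction no positive exponent works.
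The upper bounds rest on a Tur\'an-type inequality for Gaussian integrals over
polyhedra. For bounded noise, a power rate holds for every architecture built
from maxima and analytic maps. If the architecture is analytic, then at almost
every nominal parameter the whole ambiguity set lies in an $\infty$-Wasserstein
ball of radius $O(\sqrt\rho)$.
\end{abstract}

\section{Introduction}

The Sinkhorn divergence $S_\eps$ is widely used to compare generative models,
because it is smooth and can be estimated from samples
\citep{genevay2018,feydy2019}. These advantages depend on keeping the
regularization $\eps$ away from zero, and a fixed $\eps$ blurs detail below the
scale $\sqrt\eps$. A downstream loss may depend on exactly that detail. It is
therefore important to know what a small Sinkhorn divergence between two
generators guarantees.

The question is central to generative distributionally robust optimization
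(GDRO), introduced by \citet{zhang2026}. Given a nominal law $P_0$, a family
$\cG$ of generator output laws and a loss $f$, GDRO solves
\begin{equation}\label{eq:gdro}
  \inf_{w}\ \sup_{Q\in\cG:\ S_\eps(Q,P_0)\le\rho}\ \E_{Q}f(w,Y).
\end{equation}
Zhang, Li and Jin justify the radius by a decision-alignment theorem: for laws
on a bounded set, a Lipschitz loss changes by an amount that tends to zero with
$\rho$. Their proof is by compactness, and it applies equally when the
restriction $Q\in\cG$ is dropped. It thus leaves open both the rate and the
contribution of the restriction that defines the method.

Behind this lies a basic question about neural generators. The Sinkhorn
divergence controls the low frequencies of a law, or its low-order moments.
Do finitely many moments determine the output law of a network? If so, how many
are needed, and how stably do they determine it? For Gaussian mixtures these
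questions underlie the method of moments. A deep ReLU generator is much less
rigid. Its law is a sum of up to exponentially many affine images of truncated
Gaussians, which may overlap, be singular and have different dimensions. Its
moments are transcendental functions of its weights.

\paragraph{H\"older decision alignment.}
We answer these questions. For ReLU generators with $n$ neurons, Gaussian noise
and bounded scale,
\[
  W_1(P,Q)\ \lesssim\ S_\eps(P,Q)^{\alpha},
  \qquad\text{and the best exponent is }\ \alpha=2^{-\Theta(n)}.
\]
The moment degree that identifies the law is $2^{\Theta(n)}$. Restricting to a
generator family therefore turns a certificate that is at best logarithmic into
a power law. The exponent is not the one that parameter counting suggests: it
deteriorates exponentially with depth, even at constant width.

The upper bound starts from the polyhedra on which the network is affine.
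Integration by parts shows that their contributions to the characteristic
function solve a triangular system of differential equations with non-expanding
diagonal. The Wronskians of this system are Gaussians times polynomials of
controlled degree. Integrating along complex lines that avoid the zeros of these
polynomials, we show that a discrepancy at low frequencies grows at most
polynomially with the frequency. This needs no separation or nondegeneracy of
the pieces. The lower bound folds the latent plane and unfolds it into a regular
star with exponentially many spokes.

\paragraph{Relation to prior work.}
The explicit comparisons of $S_\eps$ with a Wasserstein distance in
\citet{zhang2026} and \citet[Theorem~6.4]{feng2026} have an additive error that
persists as $\rho\to0$; see Table~\ref{tab:comparison}. Learning rates for
Sinkhorn-trained generators, such as those of \citet{luise2020}, are stated in
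the divergence itself. \citet{vayer2023} study the model classes on which a
kernel norm controls a power of a Wasserstein distance. Their general results
without additive error concern laws with regular densities.

Stable identification from moments is known for Gaussian mixtures
\citep{kalai2010,wu2020} and for families whose moments are polynomial in the
parameters \citep{belkin2010}. Identification is also known for uniform measures
on polytopes \citep{gravin2012}, and \citet{batenkov2016} bound the number of
vanishing moments of piecewise solutions of linear differential equations. For
shallow generators, \citet{li2020} use moments to learn under structural
assumptions, and \citet{chen2022} match many Gaussian moments with networks of
size polynomial in the number of moments. We know of no earlier finite bound,
for either the moment degree or the exponent, that covers all ReLU generators
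with Gaussian noise.

Several of our tools have precedents. Differential systems indexed by the faces
of a polyhedron appear in \citet{koyama2016}. Our growth estimate is an analogue
of Tur\'an's inequality for exponential sums \citep{nazarov1993}. It uses the
classical Wronskian factorization \citep{polya1922}; \citet{voorhoeve1975} used
Wronskians to count zeros of related functions. \citet{liu2021} eliminate
Gaussian components with first-order operators whose number doubles at each
step. That method would give a doubly exponential bound here. The folding
construction draws on \citet{bental2001} and \citet{montufar2014}, and the
sign-change argument of Appendix~\ref{app:bounded} is the one used for mixtures
by \citet{kalai2010}.

\begin{table}[H]
\centering
\caption{Bounds on $W_1(P,Q)$ implied by $S_\eps(P,Q)\le\rho$ at fixed $\eps$.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
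\toprule
Result & Laws & Bound\\
\midrule
\citet{zhang2026} & bounded support & $o(1)$, no rate\\
\citet{zhang2026} & $M$-point clouds & $\sqrt{\rho+\eps\log M}$\\
\citet{feng2026} & finite variance in $\R^d$ & $O(\sqrt{\rho+\eps d})$\\
Corollary~\ref{cor:sharp} & ReLU, $n$ neurons, Gaussian noise
  & $O(\rho^{\alpha})$, best $\alpha=2^{-\Theta(n)}$\\
Theorem~\ref{thm:bounded} & analytic, bounded noise, a.e.\ nominal
  & $O(\sqrt\rho)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We prove that finitely many moments identify a ReLU generator's law, and
that the Sinkhorn divergence controls a power of the Wasserstein distance. The
degree and the inverse exponent are polynomial in a count of activation
patterns (Theorem~\ref{thm:upper}).
\item We show that the exponential dependence on size and depth is necessary,
already for Lipschitz maps of the plane (Theorem~\ref{thm:lower} and
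Corollary~\ref{cor:sharp}).
\item We deduce that the empirical GDRO constraint certifies the population
loss, with an error that vanishes at fixed $\eps$ (Corollary~\ref{cor:gdro}).
\item For bounded noise, we obtain a power rate for general architectures and a
generic square-root rate for analytic ones (Theorem~\ref{thm:bounded}).
\end{itemize}

\section{Generator Families and Their Certificates}

\subsection{The Alignment Modulus}

For laws on $\R^d$ with finite second moments, let
\begin{align*}
  \OT_\eps(P,Q)&=\inf_{\pi}\Bigl\{\int|y-y'|^2\,d\pi
      +\eps\KL(\pi\,\|\,P\otimes Q)\Bigr\},\\
  S_\eps(P,Q)&=\OT_\eps(P,Q)-\tfrac12\OT_\eps(P,P)-\tfrac12\OT_\eps(Q,Q),
\end{align*}
where $\pi$ ranges over couplings of $P$ and $Q$. The \emph{alignment modulus}
of a family $\cG$ is
\[
  \omega_\cG(\rho)=\sup\{W_1(P,Q):P,Q\in\cG,\ S_\eps(P,Q)\le\rho\}.
\]
By Kantorovich--Rubinstein duality, this is the largest change in a
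$1$-Lipschitz loss that the constraint in \eqref{eq:gdro} permits when
$P_0\in\cG$. We study two numbers. The \emph{alignment exponent} is
\[
  \alpha(\cG)=\sup\{\alpha\ge0:\ \omega_\cG(\rho)=O(\rho^\alpha)
  \text{ as }\rho\downarrow0\}.
\]
The \emph{moment degree} $\fm(\cG)$ is the least $m$ such that two laws in $\cG$
coincide whenever their moments of total degree at most $m$ agree.

\subsection{ReLU Generators}

A \emph{ReLU generator with $n$ neurons} is a map $G:\R^k\to\R^d$ of the form
\begin{equation}\label{eq:network}
  h_j(z)=\Bigl(a_j\cdot z+b_j+\sum_{i<j}c_{ji}h_i(z)\Bigr)_+,
  \qquad
  G(z)=v_0+\sum_{j=1}^n h_j(z)\,v_j .
\end{equation}
It has \emph{width $q$ and depth $D$} if its neurons can be grouped into $D$
layers of at most $q$ neurons, each reading only $z$ and earlier layers. This
covers dense, convolutional and residual networks. Leaky ReLUs and pairwise
maxima cost a constant number of neurons each. In a conditional generator the
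context is fixed, so any encoding of it is absorbed into the biases.

\section{Theoretical Analysis}

We first prove the upper bounds, then show that their form is optimal, and then
return to GDRO and to other architectures. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Setup}

\paragraph{Standing assumptions.}
Fix $\eps>0$ and $L>0$. Except in Section~\ref{sec:other}, we assume:
\begin{itemize}[leftmargin=3em,itemsep=1pt]
\item[(A1)] the latent variable $Z$ is standard Gaussian in $\R^k$;
\item[(A2)] each generator is $L$-Lipschitz and satisfies $|G(0)|\le L$.
\end{itemize}
Any bounded set of weights satisfies (A2) for some $L$. The outputs need not be
bounded.

\paragraph{Notation.}
Let $\cG_n$ be the set of laws of $G(Z)$ on $\R^d$ for generators with at most
$n$ neurons and any latent dimension. Let $\cG_{k,q,D}$ be the corresponding set
for latent dimension $k$, width $q$ and depth $D$. We write $\cG$ for either
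family and put
\[
  N=9^n\ \text{ for }\cG_n,\qquad
  N=(2q+1)^{k(D+1)}\ \text{ for }\cG_{k,q,D}.
\]
This number bounds the count of polyhedra in our proof. With
$\varphi_P(\xi)=\int e^{i\xi\cdot y}\,dP(y)$, define
\[
  \Lambda=\max\{L,\sqrt\eps\},\qquad
  \delta(P,Q)=\sup_{\xi\in\R^d,\ |\xi|\le1/\Lambda}
  |\varphi_P(\xi)-\varphi_Q(\xi)|.
\]
The letters $c,C$ denote positive absolute constants that may change from line
to line.

\subsection{Moment Identifiability and Decision Alignment}

The Sinkhorn divergence enters the upper bounds only through the following
estimate.

\begin{lemma}[Low-frequency control]\label{lem:low}
If $P,Q$ are supported in the ball of radius $R$ about the origin, then for
$\zeta\in\CC^d$,
\[
  |\varphi_P(\zeta)-\varphi_Q(\zeta)|
  \le2\,e^{R|\operatorname{Im}\zeta|}\,e^{\eps|\zeta|^2/4}
  \sqrt{2S_\eps(P,Q)/\eps}.
\]
For all $P,Q$ with finite second moments,
$\delta(P,Q)\le4\sqrt{S_\eps(P,Q)/\eps}$.
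\end{lemma}

The factor $e^{\eps|\zeta|^2/4}$ makes this bound useless beyond frequencies of
order $\sqrt{\log(1/S_\eps)}$. The next lemma lets us replace it by a
polynomial.

\begin{lemma}[Polynomial propagation]\label{lem:turan}
Let $H\ge1$, and let $A(t)$ be an $m\times m$ upper triangular matrix with
constant complex entries above the diagonal and diagonal entries
\[
  \lambda_j(t)=i\mu_j-\sigma_j^2t,\qquad
  \mu_j\in[-H,H],\quad\sigma_j^2\in[0,H].
\]
Let $Y:\CC\to\CC^m$ solve $Y'=AY$, and let $\varphi=\ell Y$ for a constant row
vector $\ell$. Then for all real $t$,
\[
  |\varphi(t)|\le(7Hm^5)^m\,\bigl(4m^3(1+|t|)\bigr)^{m^3}
  \sup_{|\zeta|\le2}|\varphi(\zeta)|.
\]
\end{lemma}

The bound does not depend on $\ell$, on $Y(0)$, on the off-diagonal entries, or
on the gaps between the diagonal entries. This is why arbitrarily degenerate
networks are covered.

\begin{theorem}[Identifiability and H\"older alignment]\label{thm:upper}
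We have $\fm(\cG)\le8N^3$, and all $P,Q\in\cG$ satisfy
\begin{equation}\label{eq:stability}
  W_1(P,Q)\le\Lambda N^{C}\,\delta(P,Q)^{c/N^3}.
\end{equation}
Consequently $\omega_\cG(\rho)\le\Lambda N^C(\rho/\eps)^{c/N^3}$ for every
$\rho>0$.
\end{theorem}

\begin{proof}[Proof sketch]
Along a line through the origin, $\varphi_P-\varphi_Q$ is a sum of Gaussian
integrals over polyhedra. Differentiating one of them gives a multiple of itself
plus integrals over its facets, so Lemma~\ref{lem:turan} applies with $m=2N$.
Smoothing converts the resulting bound into \eqref{eq:stability}, and rescaling
the frequency variable gives the moment degree. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Optimality}

In the other direction, matching moments makes the Sinkhorn divergence small.

\begin{lemma}[Moment matching]\label{lem:match}
Let $P,Q$ be supported in the ball of radius $s\le\sqrt{\eps/20}$ about the
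origin, and let their moments of degree less than $m$ agree. Then
$S_\eps(P,Q)\le6\eps\,(20s^2/\eps)^m$.
\end{lemma}

\begin{theorem}[Depth hides exponentially many moments]\label{thm:lower}
Let $b\ge2$ and $J\ge1$ be integers, let $m=b^J$, and let
$0<s\le\min\{L,\sqrt{\eps/20}\}$. There are two ReLU generators $\R^2\to\R^2$ of
width $4b$ and depth $2J+2$, with $(6b+1)J+5$ neurons, that satisfy
\textup{(A2)} and have outputs of norm at most $s$, whose laws $P,Q$ have the
same moments of degree less than $m$ and satisfy
\[
  W_1(P,Q)\ge\frac{s}{7m^2},\qquad
  S_\eps(P,Q)\le6\eps\,(20s^2/\eps)^{m}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Folding the latent plane $J$ times extracts $J$ independent base-$b$ digits.
The digits select a rotation, which is applied to a vector whose length
vanishes on the creases. The output law is a regular star with $m$ spokes.
Turning the star by $\pi/m$ changes no moment of degree less than $m$. See
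Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Order of the degree and the exponent]\label{cor:sharp}
Let $d\ge2$. For $n\ge18$,
\[
  \fm(\cG_n),\ \ 1/\alpha(\cG_n)\ \in\ [\,2^{cn},\,2^{Cn}\,].
\]
For $k\ge2$, $q\ge8$ and $D\ge4$,
\[
  \fm(\cG_{k,q,D}),\ \ 1/\alpha(\cG_{k,q,D})\ \in\ [\,q^{cD},\,q^{CkD}\,].
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. A family that contains the
pairs of Theorem~\ref{thm:lower} has $\fm\ge b^J$, and letting $s\downarrow0$
shows that $1/\alpha\ge2b^J$. Take $b=2$ and $J=\lfloor(n-5)/13\rfloor$ in the
first case, and $b=\lfloor q/4\rfloor$ and $J=\lfloor D/2\rfloor-1$ in the
second.
\end{proof}

\begin{remark}[Significance]
At a given small radius, the benefit of the generator restriction ends at a
size of order $\log\log(\eps/\rho)$. If $n\le c\log\log(\eps/\rho)$, then
Theorem~\ref{thm:upper} gives
$\omega_{\cG_n}(\rho)\le\Lambda\exp(-\sqrt{\log(\eps/\rho)})$. If
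$n\ge C\log\log(\eps/\rho)$ and $d\ge2$, take $s=\min\{L,\sqrt{\eps/40}\}$ in
Theorem~\ref{thm:lower}, with $m$ the first power of two above
$\log_2(6\eps/\rho)$. This gives
$\omega_{\cG_n}(\rho)\ge cs/\log^2(\eps/\rho)$. The same examples show that the
family of all laws on a ball has exponent zero.
\end{remark}

\begin{remark}[Gaussian kernel discrepancies]
Corollary~\ref{cor:sharp} also holds when $S_\eps$ is replaced by the squared
Gaussian maximum mean discrepancy, which is the integral of
$|\varphi_P-\varphi_Q|^2$ against a Gaussian density. As in
Appendix~\ref{app:upper}, we may assume $d\le N$. Since $\varphi_P-\varphi_Q$ is
uniformly Lipschitz on the family, the integral is at least a constant times
$\delta(P,Q)^{d+2}$, and \eqref{eq:stability} gives the exponent $c/N^4$. For
the pairs of Theorem~\ref{thm:lower}, Taylor's formula shows that the integral
is $O(s^{2m})$.
\end{remark}

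\subsection{Population and Empirical Guarantees for GDRO}

In practice the constraint in \eqref{eq:gdro} is imposed on sample clouds, with
one latent batch reused for all adversaries. Let $\widehat Q_G$ be the empirical
law of $G(Z_1),\dots,G(Z_M)$, for i.i.d.\ latent draws $Z_i$ in $\R^k$. Let
$\widehat P_0$ be the empirical law of $M$ i.i.d.\ nominal samples.

\begin{corollary}[Decision alignment at fixed regularization]\label{cor:gdro}
Let $f(w,\cdot)$ be $L_f$-Lipschitz for every $w$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $P_0$ be any law with finite second moment, and put
$\Delta=\inf_{P\in\cG}W_1(P_0,P)$. Every $Q\in\cG$ with
$S_\eps(Q,P_0)\le\rho$ satisfies
\[
  \sup_w|\E_Qf(w,Y)-\E_{P_0}f(w,Y)|
  \le L_f\Delta+L_f\Lambda N^C
  \Bigl(\frac\rho\eps+\frac{\Delta^2}{\Lambda^2}\Bigr)^{c/N^3}.
\]
\item Consider the generators defining $\cG$ that have latent dimension $k$ and
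at most $n$ neurons, and let $P_0$ be the law of one of them. With probability
at least $1-\beta$, every such $G$ with
$S_\eps(\widehat Q_G,\widehat P_0)\le\rho$ satisfies
\[
  \sup_w|\E f(w,G(Z))-\E_{P_0}f(w,Y)|
  \le L_f\Lambda N^C
  \Bigl(\frac\rho\eps+\frac{kn^2(n+k)+\log(2/\beta)}{M}\Bigr)^{c/N^3}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Interpretation]
The empirical bound $L_f\sqrt{\rho+\eps\log M}$ of \citet{zhang2026} concerns
the two clouds and grows with $M$. Part (b) concerns the underlying laws, and it
tends to zero as $\rho\to0$ and $M\to\infty$. For networks of practical depth
its exponent is too small to be numerically useful. Theorem~\ref{thm:lower}
shows that every bound uniform over the family has this defect.
\end{remark}

\subsection{Other Architectures}\label{sec:other}

For bounded noise the power rate extends well beyond ReLU networks, although
our proof gives no explicit exponent. The next theorem covers tanh, sigmoid,
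GELU, softmax attention and LSTM cells. It also covers Gaussian noise truncated
to a box, which is an analytic image of uniform noise.

\begin{theorem}[General and generic alignment]\label{thm:bounded}
Let $Z$ be uniform on $[0,1]^k$, and let $\Psi$ be a compact box with nonempty
interior. Suppose that $(\psi,z)\mapsto G_\psi(z)$ is a finite composition of
coordinatewise maxima and of maps that are real analytic on a neighborhood of
the range of their arguments. Let $Q_\psi$ be the law of $G_\psi(Z)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The family $\{Q_\psi:\psi\in\Psi\}$ has finite moment degree and positive
alignment exponent.
\item If no maxima occur, then for Lebesgue-almost every $\hat\phi\in\Psi$ there
is $C_{\hat\phi}<\infty$ such that
\[
  W_\infty(Q_\psi,Q_{\hat\phi})
  \le C_{\hat\phi}\sqrt{S_\eps(Q_\psi,Q_{\hat\phi})}
  \qquad\text{for all }\psi\in\Psi.
\]
\end{enumerate}
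\end{theorem}

In part (b), no admissible adversary puts any mass farther than
$C_{\hat\phi}\sqrt\rho$ from the nominal support. This gives a precise form to
the idea, which motivates GDRO, that generator adversaries stay near the learned
manifold. The square root is optimal for families that contain small
translations, because translating a law by $v$ costs $S_\eps=|v|^2$.

In the simplest case both invariants can be computed exactly.

\begin{proposition}[Scalar generators]\label{prop:exact}
Let $Z$ be uniform on $[0,1]$. The laws of $G(Z)$, for continuous
$G:[0,1]\to[-R,R]$ with at most $N$ affine pieces, have moment degree $2N$ and
alignment exponent $1/(4N)$.
\end{proposition}

\section{Conclusion}

A Sinkhorn radius at fixed regularization controls Lipschitz losses at a power
rate over a neural generator family, and at no power rate over all laws. For
ReLU networks with Gaussian noise, the inverse exponent and the moment degree
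are exponential in the number of neurons. At fixed latent dimension they are
polynomial in the width and exponential in the depth.

Three questions remain. Our bounds determine these quantities only up to
constant factors in their logarithms, and they leave open whether the factor
$k$ in $q^{CkD}$ is needed. We do not treat smooth activations with untruncated
Gaussian noise. Finally, a bound on $C_{\hat\phi}$ for trained networks would
turn Theorem~\ref{thm:bounded}(b) into a practical rule for choosing the radius.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:low}}

Let $K(y)=e^{-|y|^2/\eps}=\int e^{i\omega\cdot y}\gamma_\eps(\omega)\,d\omega$,
where $\gamma_\eps$ is the density of $\mathcal N(0,2I/\eps)$. For complex
measures put
\[
  \langle a,a'\rangle=\iint K(y-y')\,da(y)\,d\overline{a'}(y'),
  \qquad
  \|a\|^2=\langle a,a\rangle=\int|\varphi_a|^2\,\gamma_\eps .
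\]
Since $K>0$, we have $\|ua\|\le\sup|u|\,\|a\|$ for every positive measure $a$
and bounded function $u$.

Suppose first that $P,Q$ are supported in the ball of radius $R$. Let $u_P$ be
the symmetric optimal dual potential for $\OT_\eps(P,P)$ \citep{feydy2019}, and
put $a=e^{u_P/\eps}P$. Then $\OT_\eps(P,P)=2\int u_P\,dP$, and
$K(y-y')\,da(y)\,da(y')$ is a coupling of $P$ with itself. In particular
$\|a\|=1$. Define $a'$ from $Q$ in the same way. Using $(u_P,u_Q)$ in the dual
problem for $\OT_\eps(P,Q)$ gives the known bound \citep{sejourne2019}
\begin{equation}\label{eq:kernel}
  S_\eps(P,Q)\ge\eps\bigl(1-\langle a,a'\rangle\bigr)
  =\tfrac\eps2\|a-a'\|^2 .
\end{equation}

Write $\zeta=\xi+i\upsilon$ and $e_\zeta(y)=e^{i\zeta\cdot y}$. Then
$\varphi_P(\zeta)=\langle e_\zeta a,a\rangle$, so
\[
  \varphi_P(\zeta)-\varphi_Q(\zeta)
  =\langle e_\zeta a,a-a'\rangle+\langle e_\zeta(a-a'),a'\rangle .
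\]
The first term has modulus at most $e^{R|\upsilon|}\|a-a'\|$. By analytic
continuation,
$e_\zeta(y)K(y)=\int e^{i\omega\cdot y}\gamma_\eps(\omega-\zeta)\,d\omega$.
Hence the second term equals
\[
  \int\varphi_{a-a'}(\omega)\,\varphi_{a'}(\zeta-\omega)\,
  \gamma_\eps(\omega-\zeta)\,d\omega .
\]
Direct calculation gives
$|\gamma_\eps(\omega-\zeta)|^2
=e^{\eps|\zeta|^2/2}\gamma_\eps(\omega)\gamma_\eps(\omega-2\xi)$.
By Cauchy--Schwarz, the second term therefore has modulus at most
\[
  e^{\eps|\zeta|^2/4}\,\|a-a'\|\,\|e_{\zeta-2\xi}\,a'\|
  \le e^{\eps|\zeta|^2/4}e^{R|\upsilon|}\|a-a'\| .
\]
Together with \eqref{eq:kernel}, this proves the first claim.

For real $|\xi|\le1/\Lambda$ the bound is at most $4\sqrt{S_\eps/\eps}$,
whatever the value of $R$. It extends to laws with finite second moments by
approximation, because $\OT_\eps$ is continuous under $W_2$ convergence of its
marginals \citep{eckstein2022}. \qed

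\subsection{Proof of Lemma~\ref{lem:turan}}

\textbf{Wronskians.}
Put $E_j(t)=\exp(i\mu_jt-\sigma_j^2t^2/2)$. Let $Y^{(j)}$ be the solution that
starts at the $j$th basis vector, and let $\varphi_j=\ell Y^{(j)}$. The matrix
with columns $Y^{(j)}$ is upper triangular with diagonal $E_1,\dots,E_m$.

For every solution $Y$, the $r$th derivative of $\ell Y$ is $\ell_rY$, where
$\ell_0=\ell$ and $\ell_{r+1}=\ell_r'+\ell_rA$. The entries of $\ell_r$ are
polynomials of degree at most $r$. By triangularity, the Wronskian of
$\varphi_1,\dots,\varphi_j$ is
\begin{equation}\label{eq:wronskian}
  \Wr_j=p_j\,E_1\cdots E_j,\qquad
  p_j=\det\bigl((\ell_r)_l\bigr)_{0\le r<j,\ 1\le l\le j},\qquad
  \deg p_j\le\binom j2 .
\end{equation}
Set $\Wr_0=p_0=1$.

The product $\prod_jp_j(0)$ is a polynomial in $\ell$, the $\mu_j$, the
$\sigma_j^2$ and the off-diagonal entries. It is not identically zero: for
$\ell=(1,\dots,1)$ and a constant diagonal $A$ with distinct entries, it is a
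product of nonzero Vandermonde determinants. For fixed $t$ and $Y(0)$, both
sides of the claimed inequality are continuous in these data. We may therefore
assume that no $p_j$ vanishes identically.

\textbf{Factorization.}
Let $r_j$ be the logarithmic derivative of $\Wr_j/\Wr_{j-1}$, and define
meromorphic functions $u_j$ by
\[
  r_j=\lambda_j+\frac{p_j'}{p_j}-\frac{p_{j-1}'}{p_{j-1}},
  \qquad u_0=\varphi,\qquad u_j=u_{j-1}'-r_ju_{j-1}.
\]
By induction on $j$, the operator $(\partial-r_j)\cdots(\partial-r_1)$ equals
$u\mapsto\Wr(\varphi_1,\dots,\varphi_j,u)/\Wr_j$. Indeed, both are monic of
order $j$ and annihilate the independent functions
$\varphi_1,\dots,\varphi_j$. Since $\varphi$ is a linear combination of
$\varphi_1,\dots,\varphi_m$, it follows that $u_m=0$.

\textbf{Two lines that avoid the poles.}
The polynomials $p_j$ have at most $\binom{m+1}3\le m^3/6$ zeros in total. Put
$h=m^{-3}$. The numbers $y$ that lie within $h$ of
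$|\operatorname{Im}\zeta_0|$ for some zero $\zeta_0$ form a set of measure at
most $1/3$. Choose $y\in[1/2,1]$ outside this set. The lines $\R\pm iy$ are then
at distance at least $h$ from every zero. We treat $\R+iy$; the other line is
identical.

On the disc of radius $h/2$ about $iy$ we have
$|r_j|\le3H+2m^2/h\le5Hm^5$. Apply Cauchy's estimate repeatedly, shrinking the
radius by $h/(2m)$ each time. Each step from $u_{j-1}$ to $u_j$ costs a factor
of at most $2m^4+5Hm^5\le7Hm^5$. Hence
\begin{equation}\label{eq:initial}
  |u_j(iy)|\le B:=(7Hm^5)^m\sup_{|\zeta|\le2}|\varphi(\zeta)|,
  \qquad 0\le j<m .
\end{equation}

\textbf{Propagation.}
For real $x$, variation of constants gives
\[
  u_{j-1}(x+iy)=\mathcal E_j(0,x)\,u_{j-1}(iy)
  +\int_0^x\mathcal E_j(s,x)\,u_j(s+iy)\,ds,
\]
where
\[
  \mathcal E_j(s,x)=\frac{E_j(x+iy)}{E_j(s+iy)}\cdot
  \frac{p_j(x+iy)}{p_j(s+iy)}\cdot\frac{p_{j-1}(s+iy)}{p_{j-1}(x+iy)} .
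\]
For $s$ between $0$ and $x$, the first factor has modulus
$e^{-\sigma_j^2(x^2-s^2)/2}\le1$. Each zero of $p_j$ or $p_{j-1}$ contributes a
ratio of modulus at most $1+|x|/h$, and by \eqref{eq:wronskian} there are at
most $(j-1)^2$ such zeros. Put $U_j=\sup_{|s|\le|x|}|u_j(s+iy)|$. With
\eqref{eq:initial} we obtain
\[
  U_{j-1}\le(1+m^3|x|)^{(j-1)^2+1}\max\{B,U_j\}.
\]
Since $U_m=0$ and $\sum_{j=1}^m((j-1)^2+1)\le m^3$, this yields
\begin{equation}\label{eq:lines}
  |\varphi(x\pm iy)|\le B\,(1+m^3|x|)^{m^3}.
\end{equation}

\textbf{Return to the real axis.}
By Gr\"onwall's inequality, $\varphi$ is entire of order at most two. The
Phragm\'en--Lindel\"of principle therefore applies to
$\varphi(\zeta)/(\zeta+2i)^{m^3}$ on the strip $|\operatorname{Im}\zeta|\le y$.
On the boundary $|\zeta+2i|\ge(1+|\operatorname{Re}\zeta|)/2$, so
\eqref{eq:lines} bounds this function by $B(2m^3)^{m^3}$. For real $t$ we have
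$|t+2i|\le2(1+|t|)$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need a standard smoothing estimate with explicit constants.

\begin{lemma}\label{lem:smooth}
Let $P,Q$ be laws on $\R^d$ with second moments at most $V$, where $V\ge d$.
Suppose that $|\varphi_P(\xi)-\varphi_Q(\xi)|\le\eta(1+|\xi|)^\kappa$ on $\R^d$,
for some $\eta>0$ and integer $\kappa\ge1$. Then
$W_1(P,Q)\le14V\sqrt{d+\kappa}\ \eta^{1/(\kappa+2d+2)}$.
\end{lemma}

\begin{proof}
For $T\ge1$, let $u$ be the density of $(P-Q)*\mathcal N(0,T^{-2}I)$. A standard
Gaussian vector $X$ in $\R^d$ satisfies
$(\E|X|^\kappa)^{1/\kappa}\le\sqrt{d+\kappa}$. Fourier inversion thus gives
$\sup|u|\le\eta\,T^{d+\kappa}(2\sqrt{d+\kappa})^\kappa$. Splitting the integral
below at $|y|=T$, we get
\begin{align*}
  W_1(P,Q)&\le\frac{2\sqrt d}T+\int|y|\,|u(y)|\,dy
  \le\frac{2\sqrt d+2(V+d)}T+T(2T)^d\sup|u|\\
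  &\le\frac{6V+\eta\,(2\sqrt{d+\kappa}\,T)^{\kappa+2d+2}}T .
\end{align*}
Choose $T$ so that the second term in the numerator equals one. If $T\ge1$, this
gives $W_1\le7V/T$, which is the claim. If $T<1$, then
$W_1\le2\sqrt V\le7V/T$ anyway.
\end{proof}

\textbf{Reductions.}
Dividing the outputs by $\Lambda$, we may assume that $\Lambda=1$ and that both
generators are $1$-Lipschitz with $|G(0)|\le1$. Both laws live in the span of
the output vectors $v_j$ of the two networks, so we may assume $d\le2n+2$, where
$n=qD$ in the layered case. A generator depends on $z$ only through the numbers
$a_j\cdot z$. For $\cG_n$, rotation invariance of $Z$ therefore lets us assume
$k=n$. In both cases $N\ge\max\{3,k,d\}$.

\textbf{Cells.}
For $\tau\in\{-,0,+\}^n$, let $F_\tau$ be the set of $z$ at which the $n$
preactivations in \eqref{eq:network} have signs $\tau$. Call the nonempty sets
$F_\tau$ \emph{cells}. Replacing each ReLU by the identity or by zero, as $\tau$
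prescribes, turns the preactivations into affine functions of $z$. By induction
on the neuron index, $F_\tau$ is exactly the set where these affine functions
have signs $\tau$. So a cell is a relatively open convex polyhedron on which $G$
is affine. Its closure is obtained by relaxing the strict inequalities. By the
same induction, the closure is the union of the sets $F_{\tau'}$, where $\tau'$
is obtained from $\tau$ by setting some entries to zero.

There are at most $3^n$ cells. The maximal number $\nu(q,k)$ of sign vectors of
$q$ affine functions on $\R^k$ satisfies
$\nu(q,k)\le\nu(q-1,k)+2\nu(q-1,k-1)$, and hence $\nu(q,k)\le(2q+1)^k$. Applying
this layer by layer gives at most $(2q+1)^{kD}$ cells in the layered case.

For $0<\Gamma<\infty$, intersect the cells with the $3^k$ relatively open faces
of the cube $[-\Gamma,\Gamma]^k$, and call the nonempty intersections
\emph{pieces}. For $\Gamma=\infty$, let the pieces be the cells. In either case
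there are at most $N$ pieces. Each is a relatively open convex polyhedron whose
relative boundary is a disjoint union of pieces of lower dimension.

\textbf{The differential system.}
Fix a unit vector $\theta\in\R^d$ and put $g=\theta\cdot G$. Let $\gamma$ be the
standard Gaussian density on $\R^k$. For a piece $F$, define the entire function
\[
  I_F(t)=\int_Fe^{itg(z)}\gamma(z)\,d\mathcal H^{\dim F}(z),
\]
where $\mathcal H^j$ is Hausdorff measure. Let $z_F$ be the point of the affine
hull of $F$ nearest to the origin, and write $z=z_F+u$. On $F$, the density
$\gamma$ is proportional to $e^{-|u|^2/2}$, and $g=\mu_F+a_F\cdot u$ with $a_F$
tangent to $F$ and $|a_F|\le1$. Therefore
\[
  \operatorname{div}_u\bigl(a_Fe^{itg}\gamma\bigr)
  =\bigl(it|a_F|^2-a_F\cdot u\bigr)e^{itg}\gamma .
\]
Since $I_F'(t)=i\int_F(\mu_F+a_F\cdot u)e^{itg}\gamma$, the divergence theorem
gives
\begin{equation}\label{eq:system}
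  I_F'(t)=\bigl(i\mu_F-|a_F|^2t\bigr)I_F(t)
  -i\sum_{F'}(a_F\cdot\mathbf n_{F,F'})\,I_{F'}(t).
\end{equation}
The sum is over the pieces $F'$ of dimension $\dim F-1$ in the boundary of $F$,
and $\mathbf n_{F,F'}$ is the outer unit normal. It is empty when $F$ is a
point. Gaussian decay removes any boundary term at infinity.

Order the pieces of both generators by decreasing dimension. Then
\eqref{eq:system} is a system of the form in Lemma~\ref{lem:turan}. After
padding with zero coordinates it has size $m=2N$. Let $G$ and $\widetilde G$
generate $P$ and $Q$. The function
\[
  \varphi^\Gamma(t)=\E\Bigl[\bigl(e^{it\theta\cdot G(Z)}
  -e^{it\theta\cdot\widetilde G(Z)}\bigr)
  \mathbf 1\{Z\in[-\Gamma,\Gamma]^k\}\Bigr]
\]
is a signed sum of the $I_F$ over the $k$-dimensional pieces, so the lemma
applies to it.

\textbf{Moment degree.}
Take $\Gamma=\infty$, and let $H\ge1$ bound the finitely many numbers $|\mu_F|$.
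Suppose that $P$ and $Q$ have the same moments up to degree $\kappa=8N^3$. Then
$\varphi^\infty$ vanishes to order at least $\kappa+1$ at the origin. For
$0<s\le1$, the function $\zeta\mapsto\varphi^\infty(s\zeta)$ comes from a system
of the same form, with the same $H$. Applying Lemma~\ref{lem:turan} to it at the
point $t/s$ gives
\[
  |\varphi^\infty(t)|=O(s^{-\kappa}\cdot s^{\kappa+1})
  \qquad\text{as }s\downarrow0 .
\]
Hence $\varphi^\infty(t)=0$ for all real $t$ and all $\theta$, and $P=Q$.

\textbf{Stability.}
Both laws have second moment at most $\E(1+|Z|)^2\le4k$. This proves
\eqref{eq:stability} when $\delta(P,Q)\ge1$. Otherwise fix
$\delta\in(\delta(P,Q),1)$ and take $\Gamma=\sqrt{2\log(2k/\delta)}\ge1$. Then
$Z$ leaves the cube with probability at most $\delta$, so
\begin{equation}\label{eq:truncation}
  |\varphi^\Gamma-\varphi^\infty|\le2\delta\ \text{ on }\R,
  \qquad
  |\varphi^\Gamma|\le3\delta\ \text{ on }[-1,1].
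\end{equation}
On the disc $|\zeta|\le4$ we have
$|\varphi^\Gamma|\le2\E e^{4(1+|Z|)}\le e^{CN}$. The two-constants theorem, in
this disc slit along $[-1,1]$, gives an absolute $\vartheta\in(0,1)$ with
\[
  \sup_{|\zeta|\le2}|\varphi^\Gamma(\zeta)|\le e^{CN}\delta^\vartheta .
\]
For any $z\in F$ we have $|\mu_F|\le|g(z)|+|z-z_F|\le1+2|z|$, so we may take
$H=3\sqrt k\,\Gamma$. The inequality
$x^N\le(2N/\vartheta)^Ne^{\vartheta x/2}$ for $x\ge0$ shows that
\[
  H^{2N}=\bigl(18k\log(2k/\delta)\bigr)^N\le N^{CN}\delta^{-\vartheta/2}.
\]
Lemma~\ref{lem:turan} and \eqref{eq:truncation}, applied in every direction
$\theta$, now give
\[
  |\varphi_P(\xi)-\varphi_Q(\xi)|
  \le N^{CN^3}\,\delta^{\vartheta/2}\,(1+|\xi|)^{8N^3},
  \qquad\xi\in\R^d .
\]
Apply Lemma~\ref{lem:smooth} with $V=4N$ and $\kappa=8N^3$. Since
$8N^3\le\kappa+2d+2\le12N^3$, we obtain
$W_1(P,Q)\le N^C\delta^{\vartheta/(24N^3)}$. Letting
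$\delta\downarrow\delta(P,Q)$ proves \eqref{eq:stability}. The bound on
$\omega_\cG$ follows from Lemma~\ref{lem:low}. \qed

\subsection{Proof of Lemma~\ref{lem:match}}

Rescale $P$ and $Q$ to the unit ball, keeping their names. For laws $\mu,\nu$ on
that ball and $\tau>0$, let
\[
  \Phi_\tau(\mu,\nu)=\sup_\pi\Bigl\{\tau\int x\cdot y\,d\pi
  -\KL(\pi\,\|\,\mu\otimes\nu)\Bigr\}.
\]
The second moments cancel in the Sinkhorn divergence. So the divergence between
the original laws is
\begin{equation}\label{eq:second-difference}
  \eps\Bigl(\tfrac12\Phi_\tau(P,P)+\tfrac12\Phi_\tau(Q,Q)-\Phi_\tau(P,Q)\Bigr),
  \qquad\tau=2s^2/\eps\le\tfrac1{10}.
\end{equation}
We estimate it by running Sinkhorn's algorithm with complex $\tau$. For
functions on the unit ball, put
\[
  T_\nu u(x)=-\log\frac{\int e^{\tau x\cdot y+u(y)}\,d\nu(y)}{\int e^{u}\,d\nu},
  \qquad u_0=0,\qquad u_{l+1}=T_\mu T_\nu u_l,
\]
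and define
\[
  \Phi^{l}_\tau(\mu,\nu)
  =\log\int e^{u_l}\,d\nu-\int T_\nu u_l\,d\mu-\int u_l\,d\nu .
\]
For real $\tau>0$ these are the Sinkhorn iterates, up to additive constants, and
$\Phi^l_\tau$ is their dual value. The cost is bounded, so
$\Phi^l_\tau\to\Phi_\tau$ as $l\to\infty$ \citep{carlier2022}.

\textbf{Boundedness.}
Let $|\tau|\le1/10$ and $\sup|u|\le1/2$, with $\tau$ and $u$ complex. Then
$|\int e^u\,d\nu|\ge e^{-1/2}\cos(1/2)$. The fraction defining $T_\nu u$
therefore differs from one by at most $e\,(e^{1/10}-1)/\cos(1/2)<1/3$. With the
principal logarithm, $\sup|T_\nu u|\le\log(3/2)<1/2$. So all iterates are
holomorphic in $\tau$ on this disc and bounded by $1/2$. Also
$|\int e^{u_l}d\nu-1|\le e^{1/2}-1$, and it follows that $|\Phi^l_\tau|\le3$.

\textbf{Taylor coefficients.}
We claim that the coefficient of $\tau^j$ in each iterate is a polynomial of
degree at most $j$, determined by the moments of $\mu$ and $\nu$ of degree at
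most $j$, and that it vanishes for $j=0$. If $u$ has this property, then the
coefficient of $\tau^j$ in $e^{\tau x\cdot y+u(y)}$ has degree at most $j$ in
each of $x$ and $y$. Integrating in $y$ uses only moments of degree at most $j$.
Division and the logarithm preserve the bounds on the degrees. The claim follows
by induction.

Consequently the Taylor coefficients of $\Phi^l_\tau(\mu,\nu)$ of order less
than $m$ are the same for all $\mu,\nu\in\{P,Q\}$. With $\Phi^l_\tau$ in place
of $\Phi_\tau$, the bracket in \eqref{eq:second-difference} thus vanishes to
order $m$ at $\tau=0$, and it is bounded by $6$ for $|\tau|\le1/10$. By the
Schwarz lemma its modulus is at most $6(10|\tau|)^m$. Let $l\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Identify $\R^2$ with $\CC$. For $0\le j\le J$, let $\Omega_j$ be the closed
wedge of points with argument in $[0,\frac\pi2b^{-j}]$.

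\textbf{Folding.}
A layer of four neurons computes $z^{(0)}=(|z_1|,|z_2|)\in\Omega_0$. Divide
$\Omega_{j-1}$ into $b$ congruent subwedges $\Omega_{j,0},\dots,\Omega_{j,b-1}$.
Fold it onto $\Omega_j$ like a fan, by the continuous map that is a linear
isometry on each subwedge. Let $z^{(j)}$ be the image of $z^{(j-1)}$, and define
gates
\[
  \chi_{j,a}=\dist\bigl(z^{(j-1)},\ \R^2\setminus\Omega_{j,a}\bigr),
  \qquad
  \chi_j=\sum_{a}\chi_{j,a}
  =\dist\bigl(z^{(j)},\ \R^2\setminus\Omega_j\bigr).
\]
Since $\Omega_{j,a}\subset\Omega_{j-1}$, we have $\chi_1\ge\dots\ge\chi_J$.

As functions of $z^{(j-1)}$, both $z^{(j)}$ and the gates are continuous, and
they are linear on each of the $2b$ halves of the subwedges. Any such function
on $\Omega_{j-1}$ is a linear combination of the two nonnegative coordinates and
of one ReLU for each of the $2b-1$ dividing rays. So one layer of $2b+1$ neurons
computes all of them. After $J$ such layers, one more neuron computes
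\[
  r=\min\{1,\chi_J\}=1-(1-\chi_J)_+ .
\]

When $r>0$, each $z^{(j-1)}$ is interior to a unique subwedge, whose index we
call $\mathsf d_j$. Then $\chi_{j,\mathsf d_j}\ge r$ and the other gates at
level $j$ vanish. For Gaussian input, the argument of $z^{(0)}$ is uniform and
independent of its modulus. Each fold produces a uniform digit that is
independent of the folded point, and it preserves this property of the argument.
Thus $\mathsf d_1,\dots,\mathsf d_J$ are independent and uniform, and they are
independent of $z^{(J)}$ and hence of $r$.

\textbf{Unfolding.}
For $\chi\ge0$, let $\clip(v,\chi)=(v+\chi)_+-(v-\chi)_+-\chi$, applied to both
real coordinates of $v$. It equals $v$ when $|v|\le\chi$, and it equals zero
when $\chi=0$. Define
\[
  y_0=r,\qquad
  y_j=\sum_{a=0}^{b-1}e^{2\pi ia/b^j}\clip(y_{j-1},\chi_{j,a}),
  \qquad G=y_J .
\]
Each step is one layer of $4b$ neurons. In total the network has $2J+2$ layers
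and $(6b+1)J+5$ neurons. If $r=0$, then $G=0$. Otherwise, induction gives
$|y_j|=r$ and
\[
  G=r\exp\Bigl(2\pi i\sum_{j=1}^J\mathsf d_j\,b^{-j}\Bigr).
\]
The map $G$ is continuous. On each of finitely many wedges covering the plane it
is a fixed unit vector times the $1$-Lipschitz function $r$. So $G$ is
$1$-Lipschitz, with $G(0)=0$ and $|G|\le1$.

\textbf{The two laws.}
Let $P$ and $Q$ be the laws of $sG(Z)$ and $se^{i\pi/m}G(Z)$. The phase of
$G(Z)$ is a uniform $m$th root of unity, independent of $r$. For $l+l'<m$, the
moment $\E\,G^l\overline G^{\,l'}$ therefore vanishes unless $l=l'$, in which
case it is unchanged by rotation. So $P$ and $Q$ have the same moments of degree
less than $m$, and Lemma~\ref{lem:match} gives the bound on $S_\eps$.

A point of norm $sr$ on a spoke of $P$ is at distance at least
$sr\sin(\pi/m)\ge2sr/m$ from the support of $Q$. With probability
$\frac12e^{-1/2}>0.3$, we have $|Z|\ge1$ and the argument of $z^{(J)}$ lies in
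the middle half of $[0,\pi/(2m)]$. On this event
$r\ge\sin(\pi/(8m))\ge1/(4m)$. Hence
\[
  W_1(P,Q)\ge\frac{2s}m\cdot\frac{0.3}{4m}\ge\frac s{7m^2}. \qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:gdro}}

By Kantorovich--Rubinstein duality it suffices to bound $W_1$. Note that
$\delta$ satisfies the triangle inequality and that $\delta\le W_1/\Lambda$.

For (a), take any $P\in\cG$. Lemma~\ref{lem:low} gives
$\delta(Q,P)\le4\sqrt{\rho/\eps}+W_1(P_0,P)/\Lambda$. Apply
\eqref{eq:stability} to $Q$ and $P$, add $W_1(P,P_0)$, and let
$W_1(P,P_0)\downarrow\Delta$.

For (b), let $\Xi=\sup_G\delta(\widehat Q_G,Q_G)$, where $Q_G$ is the law of
$G(Z)$. For $|\xi|\le1/\Lambda$, the function $g=\xi\cdot G$ is a scalar ReLU
network that is $1$-Lipschitz and satisfies $|g(z)|\le1+|z|$. Let $F_g$ and
$\widehat F_g$ be the true and empirical distribution functions of $g(Z)$. Since
$u\mapsto e^{iu}$ is $1$-Lipschitz,
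\[
  \Xi\le\int_\R\sup_g|\widehat F_g(u)-F_g(u)|\,du .
\]
The VC dimension of a ReLU network is at most a constant times the product of
its numbers of units and parameters \citep{bartlett2019}. Here this is at most
$\mathsf v=Cn^2(n+k)$. Use the sets $\{g>u\}$ for $u>0$ and $\{g\le u\}$ for
$u<0$. They are contained in $\{z:1+|z|\ge|u|\}$. The maximal inequality for VC
classes with an envelope \citep[Theorems~2.6.7 and~2.14.1]{vaart1996} gives
\[
  \E\,\Xi\le C\sqrt{\frac{\mathsf v}M}
  \int_\R\Pr(1+|Z|\ge|u|)^{1/2}\,du
  \le C\sqrt{\frac{k\mathsf v}M}.
\]
Moreover, $\Xi$ is an $M^{-1/2}$-Lipschitz function of $(Z_1,\dots,Z_M)$. By
Gaussian concentration, $\Xi\le\E\,\Xi+\sqrt{2\log(2/\beta)/M}$ with probability
at least $1-\beta/2$. The same bound holds for $\delta(\widehat P_0,P_0)$. On
both events, Lemma~\ref{lem:low} applied to the two clouds gives
\[
  \delta(Q_G,P_0)\le4\sqrt{\rho/\eps}
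  +C\sqrt{\bigl(k\mathsf v+\log(2/\beta)\bigr)/M}
\]
for every empirically feasible $G$. Now apply \eqref{eq:stability}. \qed

\subsection{Proofs of Theorem~\ref{thm:bounded} and
Proposition~\ref{prop:exact}}\label{app:bounded}

Here all outputs have norm at most some $R$, and $C'$ denotes constants that may
depend on the family and on $\eps$. Lemma~\ref{lem:low} and Cauchy's estimates
show that, for each fixed degree,
\begin{equation}\label{eq:moments}
  \text{the moments of $P$ and $Q$ of that degree differ by at most }
  C'\sqrt{S_\eps(P,Q)}.
\end{equation}
Say that a function $F$ on $[-R,R]$ has \emph{at most $m$ sign changes} if
$pF\ge0$ almost everywhere for some $p(u)=\pm\prod_{l=1}^{m'}(u-u_l)$ with
$m'\le m$ and $u_l\in[-R,R]$.

\begin{lemma}\label{lem:sign}
Let $\mu,\nu$ be laws on $[-R,R]$ whose moments of degree at most $m+1$ differ
by at most $\eta$. If the difference $F$ of their distribution functions has at
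most $m$ sign changes, then $W_1(\mu,\nu)\le C_{m,R}\,\eta^{1/(m+1)}$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int|p|\,|F|=\int pF\le C_{m,R}\,\eta$. For
$0<t\le1$, we have $|p|\ge t^m$ outside a set of length at most $2mt$. Since
$|F|\le1$,
\[
  W_1(\mu,\nu)=\int|F|\le2mt+C_{m,R}\,\eta\,t^{-m}.
\]
Take $t=\eta^{1/(m+1)}$ if $0<\eta\le1$, and let $t\downarrow0$ if $\eta=0$. If
$\eta>1$, use $W_1\le2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(a)]
The map $G$ is continuous and globally subanalytic on $\Psi\times[0,1]^k$. We
use two published facts. First, the volume of the fibers of a bounded globally
subanalytic family is a polynomial in globally subanalytic functions of the
parameters and their logarithms \citep{comte2000}. It is therefore definable in
the structure $\R_{\mathrm{an},\exp}$. Second, this structure is o-minimal
\citep{dries1994}, so the sets in a definable family have a uniformly bounded
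number of connected components.

It follows that
\[
  F(\psi,\psi',\theta,u)
  =\Pr(\theta\cdot G_\psi(Z)\le u)-\Pr(\theta\cdot G_{\psi'}(Z)\le u)
\]
is definable, and that $\{u:F>0\}$ has at most $m_0$ components, uniformly over
$\psi,\psi'\in\Psi$ and unit vectors $\theta$. Placing roots at the endpoints of
these components shows that $F$ has at most $m=2m_0$ sign changes in $u$.

By Lemma~\ref{lem:sign}, equality of moments up to degree $m+1$ forces all
projections of $Q_\psi$ and $Q_{\psi'}$ to agree, so the laws agree. In general,
Lemma~\ref{lem:sign} and \eqref{eq:moments} bound the $W_1$ distance between
projections, which gives
\[
  |\varphi_{Q_\psi}(\xi)-\varphi_{Q_{\psi'}}(\xi)|
  \le C'|\xi|\,S_\eps(Q_\psi,Q_{\psi'})^{1/(2m+2)} .
\]
Lemma~\ref{lem:smooth} with $\kappa=1$ now gives a positive exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(b)]
The hypotheses still hold on the closure of a slightly larger open box
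$U\supset\Psi$. By part (a), there is a finite vector of moments
$\mathsf M(\psi)$ that determines $Q_\psi$ for $\psi\in U$. The map $\mathsf M$
is real analytic. Let $r$ be the maximal rank of its differential. If $r=0$, all
the laws coincide and there is nothing to prove.

Otherwise, the set $\Sigma\subset U$ where the rank is less than $r$ is a proper
analytic subset, and hence Lebesgue null. Sard's theorem in the form of
\citet[Theorem~3.4.3]{federer1969} gives $\mathcal H^r(\mathsf M(\Sigma))=0$. By
the constant rank theorem, each point of $U\setminus\Sigma$ has a neighborhood
with bi-Lipschitz product coordinates $(u,v)$, where $u\in\R^r$, in which
$\mathsf M$ is a bi-Lipschitz function of $u$ alone. Fubini's theorem in
countably many such charts shows that $\mathsf M^{-1}(\mathsf M(\Sigma))$ is
Lebesgue null.

Fix $\hat\phi\in\Psi$ outside this null set. The compact fiber
$\{\psi\in\Psi:\mathsf M(\psi)=\mathsf M(\hat\phi)\}$ avoids $\Sigma$, so
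finitely many charts centered at its points cover it. If $\psi=(u,v)$ lies in
such a chart with center $(u_0,v_0)$, put $\psi'=(u_0,v)$. Then
$\mathsf M(\psi')=\mathsf M(\hat\phi)$, so $Q_{\psi'}=Q_{\hat\phi}$. Coupling
through the same latent variable gives
\[
  W_\infty(Q_\psi,Q_{\hat\phi})\le\sup_z|G_\psi(z)-G_{\psi'}(z)|
  \le C'|\psi-\psi'|\le C_{\hat\phi}\,|\mathsf M(\psi)-\mathsf M(\hat\phi)| .
\]
On the compact remainder of $\Psi$, the quantity
$|\mathsf M(\psi)-\mathsf M(\hat\phi)|$ is bounded away from zero and
$W_\infty\le2R$. So the same bound holds there with a larger constant. Finally
apply \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Suppose first that neither generator has a constant piece. Each distribution
function is then continuous and piecewise affine with at most $N+1$ knots. The
difference has at most $2N+2$ knots and vanishes at the first and the last, so
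it has at most $2N-1$ sign changes. Lemma~\ref{lem:sign} gives
$W_1\le C'\eta^{1/(2N)}$, where $\eta$ is the largest difference between moments
of degree at most $2N$. This extends to all generators in the family by uniform
approximation. With \eqref{eq:moments}, we get $\fm\le2N$ and
$\alpha\ge1/(4N)$.

Conversely, consider the strictly increasing generators with values in
$(-R,R)$, exactly $N$ pieces and distinct adjacent slopes. Their breakpoints and
values form an open subset of $\R^{2N}$. They have distinct laws, since each is
its own quantile function. By invariance of domain, the continuous map to the
first $2N-1$ moments is not injective. So two distinct laws share all moments of
degree less than $2N$, and $\fm\ge2N$. Multiplying both generators by
$s\downarrow0$ makes $W_1$ proportional to $s$, while $S_\eps=O(s^{4N})$ by
Lemma~\ref{lem:match}. Hence $\alpha\le1/(4N)$.
\end{proof}

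\end{document}
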